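# THE RESOLUTION OF REGULARIZED LATENT CLASS ANALYSIS WITH MANY ITEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized latent class analysis estimates, for each item, which latent classes share a response probability. Its consistency is known for a fixed test. We study the same estimator when the number of items $J$ may grow almost exponentially in the sample size $N$, distinct response probabilities may approach each other, and the classes may overlap. Under uniform regularity conditions, every global maximizer recovers the partially merged pattern when the smallest nonzero gap dominates
$$\sqrt{\log J/N}+\min\{(J/N)^2,\ N^{-2/5}\},$$
with a logarithmic factor in the second term. No estimator can improve the first term. We prove that, for this estimator, the exponents in the second term cannot be improved by any choice of the tuning parameter. We also obtain an entrywise error bound, and asymptotic normality with the oracle variance when up to nearly $N^{3/4}$ items discriminate among overlapping classes.

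Key words: latent class analysis, partially merged pattern, regularization, high dimension, oracle property

## 1. Introduction

In cognitive diagnosis an item usually involves few attributes, so that several latent classes answer it with the same probability. Chen, Li, Liu and Ying (2017) called this system of ties the partially merged pattern. They estimated it by applying the SCAD penalty (Fan and Li, 2001) to the spacings between the ordered response probabilities of each item. Their main result is that, for a fixed identifiable test with nonsingular information, the estimator is root-$N$ consistent and recovers the pattern if $\lambda_N\to0$ and $\lambda_N\sqrt N\to\infty$.

Later recovery results also concern a fixed test. Ma, Ouyang and Xu (2023) add a penalty that selects the number of classes, and Xu *et al.* (2026) replace regularization by an itemwise refinement of the maximum likelihood estimator. For long tests, Lyu, Chen and Gu (2024) obtain inference on item parameters after clustering every subject correctly, which requires the distances between classes to diverge. Cui and Xu (2026) treat marginal likelihood with many items and continuous latent variables. Stokell, Shah and Tibshirani (2021) study a concave penalty on ordered spacings in regression, where the categories are observed. They prove an oracle property for the global optimum with one factor and for a blockwise optimum with several.

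In this paper we determine how small a gap the estimator of Chen *et al.* (2017) can resolve. Theorem 1 extends their recovery theorem to $\log J=o(N)$ and to vanishing gaps. It holds for global maximizers, and it does not require that subjects can be classified consistently. Theorem 2 shows that the resulting exponents are exact.

The rate comes from a cancellation. A smooth estimator with $d$ parameters generally has a bias of order $d/N$, which restricts root-$N$ inference to $d=o(N^{1/2})$; Lin *et al.* (2024) reach $d=o(N^{2/3})$ by a jackknife correction. The latent class probability function is affine in the parameters of each item, and we show that this removes the term of order $d/N$ without any correction. A term of order $(d/N)^2$ remains, and it can break true ties.

Our leave-one-out arguments follow the method of El Karoui *et al.* (2013), and the first-order bias formula is that of Cox and Snell (1968). Bounding the sparsity of a global optimum before analyzing it is an idea found in Zhang and Zhang (2012). The last step in the proof of Theorem 1 is the perturbation argument of Chen *et al.* (2017).

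Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Regularized Latent Class Analysis with Many Items

### 2.1. The Model and the Estimator

Subjects $i=1,\dots,N$ are independent. Subject $i$ belongs to class $z_i=m$ with probability $\pi_m$, $m=1,\dots,M$. Given $z_i=m$, the response vector $\mathbf R_i\in\{0,1\}^J$ has probability function
$$f_m(\mathbf R)=\prod_{j=1}^J c_{j,m}^{R^j}(1-c_{j,m})^{1-R^j}.$$
Write $\theta=(\mathbf c,\boldsymbol\pi)$, $P_\theta=\sum_m\pi_mf_m$ and $l(\theta)=\sum_i\log P_\theta(\mathbf R_i)$. The rows of $\mathbf c$ are $\mathbf c_j$ and its columns are $\mathbf c_{\cdot m}$. The parameter space is
$$\Theta=\Big\{\theta:\ \delta\le c_{j,m}\le1-\delta,\ \pi_m\ge\delta,\ \sum_m\pi_m=1\Big\}.$$

Let $\phi_\lambda$ be the SCAD function with constant $a>2$. It is continuous, concave and nondecreasing on $[0,\infty)$. It equals $\lambda x$ for $x\le\lambda$ and $(a+1)\lambda^2/2$ for $x\ge a\lambda$. With $c_{j,(1)}\le\dots\le c_{j,(M)}$ the ordered entries of $\mathbf c_j$, the estimator is
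$$\hat\theta\in\arg\max_{\theta\in\Theta}\{l(\theta)-N\kappa_\lambda(\mathbf c)\},\qquad \kappa_\lambda(\mathbf c)=\sum_jp_\lambda(\mathbf c_j),\qquad p_\lambda(\mathbf c_j)=\sum_{m<M}\phi_\lambda(c_{j,(m+1)}-c_{j,(m)}).\tag{1}$$
The constants $M\ge2$, $\delta$ and $a$ are fixed. The number $J$ and the true parameter $\theta^0$ may depend on $N$.

### 2.2. Gap, Separation and Overlap

The *gap* $g$ is the smallest nonzero value of $|c^0_{j,m}-c^0_{j,l}|$. Let $S$ be the set of items for which $\mathbf c^0_j$ is not constant, and put
$$s=|S|,\qquad \Delta_{ml}=\|\mathbf c^0_{\cdot m}-\mathbf c^0_{\cdot l}\|,\qquad \Delta=\min_{m\ne l}\Delta_{ml},\qquad L=\log(eJ).$$
Parameters carry the Euclidean norm.

Join classes $m$ and $l$ when $\Delta_{ml}^2\le100\delta^{-2}\log N$, and call the connected components *groups*. Let $D$ be the set of items that distinguish two classes of the same group, and let $d=|D|$. Classes $m$ and $l$ differ on at most $\Delta_{ml}^2/g^2$ items, so
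$$d\le\min\{J,\ C\log N/g^2\}.\tag{2}$$
Here and below, $c$ and $C$ are positive constants free of $N$ and $J$. The groups are used only in the analysis.

## 3. Theoretical Properties

**Definition 1** (Chen *et al.*, 2017). We write $\mathbf c\sim\mathbf c^0$ if $c_{j,m}-c_{j,l}$ and $c^0_{j,m}-c^0_{j,l}$ have the same sign in $\{-1,0,1\}$ for all $j,m,l$.

We use three conditions.

**A1** For all $j$ and $m$, $2\delta\le c^0_{j,m}\le1-2\delta$ and $\pi^0_m\ge2\delta$.

**A2** Let $H^2(\theta)=\sum_{\mathbf R}\{P_\theta^{1/2}(\mathbf R)-P_{\theta^0}^{1/2}(\mathbf R)\}^2$. There is a constant $\eta>0$ such that, for all $\theta\in\Theta$,
$$H(\theta)\ge\eta\min\{1,\ \min_\sigma\|\theta^\sigma-\theta^0\|\},$$
where $\theta^\sigma$ ranges over the relabelings of $\theta$.

**A3** $s\log N=o(N\Delta^2)$.

**Remark 1.** For a fixed test satisfying A1, condition A2 is equivalent to identifiability in $\Theta$ up to relabeling together with nonsingular information, and A3 is automatic. In general, A2 bounds the eigenvalues of the Fisher information below by $4\eta^2$. The score for moving weight between classes $m$ and $l$ has variance at most $C\Delta_{ml}^2$, so A2 also gives $\Delta\ge c$. Thus A3 holds whenever $s=o(N/\log N)$. It holds for arbitrary $s$ if every two classes differ on a fixed fraction of $S$ and $Ng^2/\log N\to\infty$.

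Condition A2 can be checked on a subtest.

**Proposition 1.** Assume A1. Suppose that $\boldsymbol\pi^0$ is fixed and that the test contains a fixed subtest which is identifiable up to relabeling and has nonsingular information. Then A2 holds, whatever the number and the parameters of the other items.

The proof is in Appendix A. Our main result follows. We write $x_N\ll y_N$ for $x_N/y_N\to0$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Assume A1–A3, and suppose that
$$\varepsilon_N:=\sqrt{\frac LN}+\Big(\frac dN\Big)^2(\log N)^{C_0}\ \ll\ \lambda_N\ \ll\ g.\tag{3}$$
Then every maximizer of (1) can be relabeled so that

(i) $P(\hat{\mathbf c}\sim\mathbf c^0)\to1$;

(ii) $\|\hat\theta-\theta^0\|_\infty=O_P(\varepsilon_N)$.

(iii) Suppose also that $(d/N)^2(\log N)^{C_0}\ll N^{-1/2}$. Let $\mathcal V$ be the space of directions preserving the true ties and the sum of the proportions. Let $I_{\mathcal V}$ be the Fisher information of one response vector, restricted to $\mathcal V$. For any deterministic unit vectors $w_N\in\mathcal V$,
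$$\frac{\sqrt N\,w_N^\top(\hat\theta-\theta^0)}{(w_N^\top I_{\mathcal V}^{-1}w_N)^{1/2}}\ \xrightarrow{d}\ N(0,1).$$

The proof is in Appendix B. For a fixed test, (3) is exactly the tuning condition of Chen *et al.* (2017). If $g$ is bounded away from zero, then $d=O(\log N)$ and (3) becomes $\sqrt{L/N}\ll\lambda_N\ll1$. The next statement has a lower limit that depends only on $N$ and $J$.

**Corollary 1.** Under A1–A3, conclusions (i) and (ii) hold if
$$\sqrt{L/N}+(\log N)^{C_0+2}\min\{(J/N)^2,\ N^{-2/5}\}\ \ll\ \lambda_N\ \ll\ g.$$

Indeed, if the minimum is $(J/N)^2$, use $d\le J$. Otherwise $g\ge N^{-2/5}$ eventually, and (2) gives $(d/N)^2\le CN^{-2/5}\log^2N$.

The second theorem shows that both terms are needed.

**Theorem 2.** (i) Let $J\to\infty$ and $\log J=o(N)$. There are finite families of models satisfying A1–A3 uniformly, with $g=c\sqrt{\log J/N}$, such that for large $N$ every estimator misses the pattern with probability at least $1/2$ under some member of the family.

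(ii) Let $\gamma>3/4$ and $\max\{2-2\gamma,\,2/5\}<\alpha<1/2$. There is a sequence of four-class models satisfying A1–A3, with $J=\lfloor N^\gamma\rfloor$ and $g=N^{-\alpha}$, such that
$$P\big(\text{for some }\lambda\ge0,\text{ some maximizer of (1) has }\hat{\mathbf c}\sim\mathbf c^0\big)\to0.$$

The proof is in Appendix C. To summarize, consider all models satisfying A1–A3 with $J=\lfloor N^\gamma\rfloor$ and $g\ge N^{-\alpha}$. Recovery by (1) is guaranteed if $\alpha<\alpha^*(\gamma)$ and can fail if $\alpha>\alpha^*(\gamma)$, where
$$\alpha^*(\gamma)=\begin{cases}1/2,&0<\gamma\le3/4,\\ 2-2\gamma,&3/4\le\gamma\le4/5,\\ 2/5,&\gamma\ge4/5.\end{cases}$$

## 4. Discussion and Summary

Regularized latent class analysis attains the optimal gap $\sqrt{\log J/N}$ as long as at most about $N^{3/4}$ items discriminate among overlapping classes. Beyond that point its worst-case resolution is set by a second-order bias. This contribution stops growing near $N^{-2/5}$, because many items with larger gaps would separate the classes and remove the overlap.

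Theorem 2(ii) concerns the estimator (1) and does not exclude better procedures. Our upper and lower bounds for the bias term agree in their exponents; we do not determine the logarithmic factors. As in the theorems of Chen *et al.* (2017), $M$ is fixed and known. We do not study the convergence of the EM algorithm or the selection of $\lambda$ by an information criterion.

## References

Chen, Y., Li, X., Liu, J. and Ying, Z. (2017) Regularized latent class analysis with application in cognitive diagnosis. *Psychometrika*, **82**, 660–692.

Cox, D. R. and Snell, E. J. (1968) A general definition of residuals. *Journal of the Royal Statistical Society, Series B*, **30**, 248–275.

Cui, C. and Xu, G. (2026) Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. *arXiv:2609.16653*.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013) On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, **110**, 14557–14562.

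Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

Kontorovich, A. (2025) On the tensorization of the variational distance. *Electronic Communications in Probability*, **30**.

Kruskal, J. B. (1977) Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, **18**, 95–138.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. *arXiv:2411.02909*.

Louis, T. A. (1982) Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, **44**, 226–233.

Lyu, Z., Chen, L. and Gu, Y. (2024) Degree-heterogeneous latent class analysis for high-dimensional discrete data. *arXiv:2402.18745*.

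Ma, C., Ouyang, J. and Xu, G. (2023) Learning latent and hierarchical structures in cognitive diagnosis models. *Psychometrika*, **88**, 175–207.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021) Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B*, **83**, 579–611.

Vershynin, R. (2018) *High-dimensional probability*. Cambridge University Press.

Wong, W. H. and Shen, X. (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, **23**, 339–362.

Xu, Y., Kaufmann, L., Chen, Y., Kateri, M. and Moustaki, I. (2026) Sparse latent class analysis for dichotomous responses: post-estimation refinement via item-level pseudo-likelihood. *arXiv:2605.19034*.

Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, **27**, 576–593.

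# Appendix

## A. Proof of Proposition 1

Let $h=H(\theta)$. Marginalization reduces the Hellinger distance. By compactness, identifiability and nonsingularity, we may therefore relabel $\theta$ so that its proportions and subtest parameters are within $Ch$ of the true ones.

The true class distributions on the subtest are linearly independent, since a linear relation would be a null direction of the information. Hence there are fixed functions $\varphi_m$ of the subtest with mean $1\{l=m\}$ in true class $l$. Let $F$ be a function of the other items with $|F|\le1$. Comparing the means of $\varphi_mF$ under $\theta$ and $\theta^0$ gives
$$|\mathbb E_{\mathbf c_{\cdot m}}F-\mathbb E_{\mathbf c^0_{\cdot m}}F|\le Ch.$$

Let $x\neq0$ be the restriction of $\mathbf c_{\cdot m}-\mathbf c^0_{\cdot m}$ to the other items. Take $F=\exp(\mathrm it\,x^\top\mathbf R/\|x\|)$, with $t=t_0/\max(1,\|x\|)$ and $t_0$ a small constant. The derivative of $\log\{1+p(e^{\mathrm iy}-1)\}$ in $p$ is $\mathrm iy+O(y^2)$. So the ratio of the two means is $\exp[\mathrm it\|x\|\{1+O(t_0)\}]$. The true mean has modulus at least $1-t_0^2/8$. It follows that $\min(1,\|x\|)\le Ch$, which proves A2. (The underlying bound on the total variation between product laws is known; see Kontorovich, 2025.) □

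## B. Proof of Theorem 1

It suffices to argue along subsequences. We may thus assume that the groups do not change with $N$ and that each $\Delta_{ml}$, $m\ne l$, has a limit in $(0,\infty]$. All bounds below are uniform over the maximizers.

Write $\beta=\operatorname{logit}\mathbf c$. A *block* of item $j$ is a maximal set of classes on which $\mathbf c^0_j$ is constant. A subscript $T$ restricts to a set of items. Let $\mathbf R$ be the data matrix, let $\bar{\mathbf R}$ repeat its column means $\bar R^j$, and let $\mathbf E$ have rows $\mathbf e_i=\mathbf R_i-\mathbf c^0_{\cdot z_i}$. These matrices carry the operator norm. Since $L=o(N)$, all $\bar R^j$ lie in $[\delta,1-\delta]$ with probability tending to one.

Let $\Gamma_i$ be the group containing $z_i$, and define
$$l^\circ(\theta)=\sum_i\log\sum_{m\in\Gamma_i}\pi_mf_m(\mathbf R_i)\le l(\theta).$$
Under the true ties, items outside $D$ factor out of $l^\circ$. We define an oracle $\tilde\theta$ with the true ties as follows.

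- For $j\notin D$, $\tilde c_{j,m}$ is the mean response of the subjects whose class is in the block of $m$.
- The remaining part $\vartheta=(\mathbf c_D,\boldsymbol\pi)$ maximizes $l^\circ$ under the true ties over $\|\vartheta-\vartheta^0\|\le N^{-1/20}$.

Let $\tilde q_{im}$ be the posterior probability of class $m$ given $(\Gamma_i,\mathbf R_i)$ under $\tilde\theta$. Put
$$U_{jm}=\frac1N\sum_i\tilde q_{im}(R_i^j-\tilde c_{j,m}),\qquad o_{il}(\theta)=\log\frac{\pi_lf_l(\mathbf R_i)}{\pi_{z_i}f_{z_i}(\mathbf R_i)}.$$
We need five lemmas, proved in Appendix D.

**Lemma 1.** With probability tending to one, $\sum_i\tilde q_{im}=N\tilde\pi_m$ and $U_{jm}$ sums to zero over each block. Moreover:

(a) $\|\tilde\theta-\theta^0\|_\infty+\|U\|_\infty=O_P(\varepsilon_N)$.

(b) Uniformly in $T$, $\|\tilde{\mathbf c}_T-\mathbf c^0_T\|^2=O_P\{(s+|T\setminus S|L)/N\}+o_P(1)$.

(c) Uniformly in $i$ and $l\in\Gamma_i$, $o_{il}(\tilde\theta)=o_{il}(\theta^0)+o_P(1)$. With probability tending to one, $o_{il}(\tilde\theta)\le-\Delta_{z_il}^2$ for all $i$ and $l\notin\Gamma_i$.

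(d) Theorem 1(iii) holds for $\tilde\theta$.

**Lemma 2.** Deleting or repeating entries of a vector does not increase $p_\lambda$. A vector with range $w$ has penalty at least $\lambda\min(w,\lambda)$. If the nonzero spacings of $x\in\mathbb R^M$ are at least $g'\ge2a\lambda$, then for every $x'$,
$$p_\lambda(x')-p_\lambda(x)\ge\lambda\min(w',\lambda)-C(\lambda/g')^2\|x'-x\|^2,$$
where $w'$ is the largest range of $x'$ on a set where $x$ is constant.

**Lemma 3.** Suppose all $\bar R^j\in[\delta,1-\delta]$. At any maximizer of (1), a constant row $\hat{\mathbf c}_j$ has entries $\bar R^j$. Any set $T$ of nonconstant rows satisfies $|T|N\lambda^2\le C\|(\mathbf R-\bar{\mathbf R})_T\|^2$.

**Lemma 4.** With probability tending to one, for all nonempty sets $\mathcal I$ of subjects and all $T$,
$$\|\mathbf E_{\mathcal I,T}\|^2\le C\big\{|\mathcal I|\log(eN/|\mathcal I|)+|T\setminus S|L+s\,1(T\cap S\ne\emptyset)\big\}.\tag{4}$$
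If $s+k\le N$, then with probability tending to one, for all $\theta\in\Theta$ and all $T\supseteq S$ with $|T\setminus S|\le k$,
$$l_T(\theta)-l_T(\theta^0)\le-NH_T^2(\theta)+C\{(s+k)\log N+kL\}.\tag{5}$$

**Lemma 5.** Let $\theta\in\Theta$ be random, with rows equal to those of $\tilde\theta$ outside a set $T\supseteq S$ such that $|T\setminus S|L=o_P(N)$. Suppose that $\rho=\|\theta-\tilde\theta\|$ satisfies $\rho=o_P(\Delta)$ and $\rho^2=O_P(1+s/N)$. Then, with probability tending to one,
$$l(\theta)-l(\tilde\theta)\le N\langle\beta-\tilde\beta,U\rangle-cN\rho^2+N^{-40}.$$

*Step 1: sparsity.* Let $T$ be the union of $S$ and the nonconstant rows of $\hat{\mathbf c}$, and let $k=|T\setminus S|$. Outside $S$, the matrix $\mathbf R-\bar{\mathbf R}$ is $\mathbf E$ with centered columns. Lemma 3 and (4) give $kN\lambda^2\le C(N+kL)$. Hence
$$k\le C/\lambda^2,\qquad kL=o(N).$$
Also $k\log N=o(N)$: use $k\le J$ if $J\le\sqrt N$, and $\log N\le2L$ otherwise. Outside $T$ the rows of $\hat{\mathbf c}$ and $\tilde{\mathbf c}$ coincide.

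*Step 2: localization.* Let $z_i'$ maximize $f_m(\mathbf R_i)$ under $\hat\theta$. The matrix $\mathbf B$ with entries $\hat\beta_{j,z_i'}-\tilde\beta_{j,z_i}$ has rank at most $2M$ and vanishes outside $T$. Let $\tilde{\mathbf C}$ have entries $\tilde c_{j,z_i}$. Bound the mixture under $\hat\theta$ above by its largest component, and the mixture under $\tilde\theta$ below by its $z_i$th term. Strong concavity of the Bernoulli log-likelihood on a bounded range of logits gives
$$l(\hat\theta)-l(\tilde\theta)\le CN+\langle\mathbf B,\mathbf R-\tilde{\mathbf C}\rangle-c\|\mathbf B\|_F^2.$$
By the rank bound, (4) and Lemma 1(b), the inner product is $\|\mathbf B\|_F\,O_P(\sqrt{N+s})$.

Let $\sigma(m)$ be the most frequent value of $z_i'$ in true class $m$. Then $\sum_m\|\hat{\mathbf c}_{\cdot\sigma(m)}-\tilde{\mathbf c}_{\cdot m}\|^2\le C\|\mathbf B\|_F^2/N$. The nonzero spacings of $\tilde{\mathbf c}$ are at least $g/2$. Lemma 2, applied to the vectors $(\hat c_{j,\sigma(m)})_m$, gives
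$$\kappa_\lambda(\hat{\mathbf c})-\kappa_\lambda(\tilde{\mathbf c})\ge-o(1)\|\mathbf B\|_F^2/N.\tag{6}$$
Optimality of $\hat\theta$ now yields $\|\mathbf B\|_F^2=O_P(N+s)$.

Suppose $\Delta\to\infty$. The columns of $\tilde{\mathbf c}$ are at least $\Delta/2$ apart, and $1+s/N=o(\Delta^2)$. Hence $\sigma$ is a permutation with probability tending to one. After relabeling, $\hat\theta$ satisfies the hypotheses of Lemma 5.

Suppose instead that $\Delta$ is bounded, so that $s\log N=o(N)$. Compare $\hat\theta$ with the parameter obtained by replacing $(\hat{\mathbf c}_T,\hat{\boldsymbol\pi})$ by the truth. Since $\kappa_\lambda(\tilde{\mathbf c})=\kappa_\lambda(\mathbf c^0)$, inequality (6) gives $l_T(\hat\theta)-l_T(\theta^0)\ge-o_P(N)$. By (5), $H_T(\hat\theta)=o_P(1)$. Apply A2 to $\hat\theta$ with its rows outside $T$ replaced by the true ones. Together with Lemma 1(b), this gives $\|\hat\theta-\tilde\theta\|=o_P(1)$ after relabeling. Again Lemma 5 applies.

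*Step 3: closeness to the oracle.* Let $\rho=\|\hat\theta-\tilde\theta\|$, and let $w_j$ be the largest range of $\hat{\mathbf c}_j$ on a block. Put $W=\sum_j\lambda\min(w_j,\lambda)$. Because $U$ sums to zero on blocks and $\lambda w\le\lambda\min(w,\lambda)+w^2$,
$$|\langle\hat\beta-\tilde\beta,U\rangle|\le O_P(\varepsilon_N)\sum_jw_j=o_P(1)(W+\rho^2).$$
Optimality and Lemmas 2 and 5 give
$$0\le-\{c-o_P(1)\}\rho^2-\{1-o_P(1)\}W+N^{-41}.$$
Thus $\rho\le N^{-20}$ with probability tending to one. Parts (ii) and (iii) follow from Lemma 1.

*Step 4: exact ties.* Since $|T|\le CN\Delta^2$, each $o_{il}$ changes by at most $C\rho\sqrt{|T|}\le N^{-19}\Delta$ between $\tilde\theta$ and $\hat\theta$. If some group has two classes, then $\Delta^2=O(\log N)$. By Lemma 1(c), the posterior probabilities given $\mathbf R_i$ under $\hat\theta$ are therefore within $N^{-2}$ of $\tilde q_{im}$. Consequently
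$$\max_{j,m}|\partial l(\hat\theta)/\partial c_{j,m}|=O_P(N\varepsilon_N)=o_P(N\lambda).$$

The blocks of $\hat{\mathbf c}_j$ are correctly ordered and more than $a\lambda$ apart, and each has range less than $\lambda$. If $\hat{\mathbf c}_j$ were not constant on a block, we could lower its largest entries there by a small $t$. The penalty term would fall by $N\lambda t$, while $l$ would change by $o_P(N\lambda)t$. This contradicts optimality and proves (i). □

## C. Proof of Theorem 2

*Part (i).* Take a fixed subtest of $J_0$ items as in Proposition 1; one is exhibited below. Give all other response probabilities the value $1/2$, except that one item has probability $1/2+g$ in class 1. The $J-J_0$ choices of this item give different patterns, even after relabeling. Each sample distribution has Kullback–Leibler divergence at most $4Ng^2$ from the one with $g=0$, since this is true when the classes are observed. By Fano's inequality, the average error probability is at least $1-(4Ng^2+\log2)/\log(J-J_0)$. This exceeds $1/2$ for small $c$ and large $N$.

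*Part (ii).* Choose $\gamma'$ and $\epsilon$ with $1-\alpha/2<\gamma'<\min(\gamma,4/5)$ and $0<\epsilon<(4-5\gamma')/3$. Put
$$d_0=\lfloor N^{\gamma'}\rfloor,\qquad \mu=N^\epsilon(d_0/N)^2,\qquad \tau=d_0\mu^2.$$
For some $c>0$ and large $N$,
$$\tau\le N^{-c},\qquad N^{-1/2}+g+d_0\mu^3\le N^{-c}(d_0/N)^2.\tag{7}$$

The four classes $(\zeta,\chi)\in\{1,2\}\times\{\pm1\}$ are equally likely. The test contains the following items.

1. Three items $X_j$, coded $\pm1$, with mean $\chi\tanh\omega_j$. The constants $\omega_j>0$ are chosen in Lemma 6.
2. $d_0$ *weak* items $y_j$, coded $\pm1$, with mean $\chi\mu$ if $\zeta=1$ and mean $0$ if $\zeta=2$.
3. $\lfloor d_0^{2/3}\rfloor$ *marker* items, with response probability $1/4$ or $3/4$ according to $\zeta$.
4. One item with response probability $1/2$ or $1/2+g$ according to $\zeta$.
5. Items with response probability $1/2$ in all classes, bringing the total to $J$.

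The groups are the two values of $\zeta$, and $D$ consists of the first two kinds of items. Conditions A1, with $\delta$ small, and A3 are immediate.

To verify A2, pair each $X_j$ with a different marker. This gives three conditionally independent four-valued variables, each with an invertible $4\times4$ matrix of conditional probabilities. By Kruskal (1977), a three-way decomposition with invertible factor matrices and nonzero weights is unique up to order and scaling. So the subtest is identifiable. Multiplication by the three inverse matrices makes its probability table diagonal. If a first-order perturbation leaves the table unchanged, the entries $(l,m,m)$, $(m,l,m)$ and $(m,m,l)$, $l\ne m$, show that each column of each matrix is perturbed by a multiple of itself. That multiple is zero because columns sum to one, and then the weights are unchanged too. Hence the information is nonsingular, and Proposition 1 applies.

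Define $\tilde\theta$ as in Appendix B.

**Lemma 6.** For suitable $\omega$, there is a deterministic direction $v$ of bounded norm, involving only the parameters of $X_1,X_2,X_3$, such that with probability tending to one
$$|N^{-1}\nabla l^\circ(\tilde\theta)[v]|\ge c(d_0/N)^2.$$
Moreover, $\|\tilde\vartheta-\vartheta^0\|_\infty=o_P(\mu)$.

The events used below do not depend on $\lambda$. Suppose that a maximizer for some $\lambda\ge0$ has the true pattern. Items of the fifth kind then factor out.

Lemma 3 for the weak items gives $d_0N\lambda^2\le C(N+N\tau)$, so $\lambda\le Cd_0^{-1/2}$. Hence
$$\kappa_\lambda(\mathbf c^0)\le C(d_0\mu\lambda+d_0^{2/3}\lambda^2)\le N^{-c}.$$
By (5) with $T=S$ and A2, some relabeling of $(\hat{\mathbf c}_S,\hat{\boldsymbol\pi})$ is within $N^{-c}$ of the truth. This relabeling is the identity, because the patterns of $X_1$ and one marker determine the labels. We may take $c\le1/20$. Throughout this neighborhood, $o_{il}\le-cd_0^{2/3}+C\sqrt s$ for all $i$ and $l\notin\Gamma_i$, by Hoeffding's inequality at $\theta^0$. So $l$ and $l^\circ$, and their first derivatives, differ there by $O(N^{-100})$.

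Apply inequality (14), from the proof of Lemma 3, to the item of the fourth kind. Its coefficients $b_m$ are constant on groups. Over each group, the $G_m$ sum to $O(Ng)$ and the $\hat n_m$ sum to at least $cN$. If $w>0$ is the range of its fitted row, we obtain $\lambda\min(w,\lambda)\le C\min(g^2,wg)$. Therefore $\lambda\le Cg$.

Next replace $\hat\vartheta$ by $\tilde\vartheta$, keeping the other rows. Strong concavity (Step 1 in the proof of Lemma 1) and Lemma 2 with $g'=\mu/4$ give
$$c\|\hat\vartheta-\tilde\vartheta\|^2\le C(\lambda/\mu)^2\|\hat\vartheta-\tilde\vartheta\|^2+O(N^{-100}).$$
Thus $\|\hat\vartheta-\tilde\vartheta\|=O(N^{-50})$. Finally, $\kappa_\lambda$ is $C\lambda$-Lipschitz along $\pm v$. Optimality of $\hat\theta$ then implies $|N^{-1}\nabla l^\circ(\tilde\theta)[v]|\le Cg$. This contradicts Lemma 6 and (7). □

## D. Proofs of Supporting Lemmas

We use the Hoeffding, Bernstein and Hanson–Wright inequalities and the usual net bounds, as given in Vershynin (2018).

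Write $X\prec b$, or $X=O_\prec(b)$, if for an absolute constant $k$ the probability of $|X|>b(\log N)^k$ decays faster than every power of $N$. Such bounds are uniform in the indices and deterministic vectors involved, and they survive maxima over polynomially many variables. The variables that we average are bounded by a power of $N$, so the bounds also pass to conditional expectations. Truncation and Azuma's inequality show that a sum of $N$ martingale differences, each $\prec b$, is $\prec\sqrt Nb$. Iterating this, if a kernel $F\prec b$ of $k$ independent observations is centered in each argument, then
$$\sum_{i_1,\dots,i_k\ \text{distinct}}F(Y_{i_1},\dots,Y_{i_k})\prec N^{k/2}b.\tag{8}$$

### Proof of Lemma 1

Put $n=d+1$ and $r=\sqrt{n/N}$. By (2) and (3), $d^5\le CN^4\log N$, so $r\le N^{-1/11}$ eventually. Steps 1–3 use only this bound, A1 and A2. They therefore apply also to the model in the proof of Theorem 2(ii).

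Let $Y=(\Gamma,\mathbf R_D)$. Its probability function is $p(\vartheta;Y)=\sum_{m\in\Gamma}\pi_mf_m(\mathbf R_D)$; put $\ell=\log p$. All directions below preserve $\sum_m\pi_m$, and $V$ is the subspace that also preserves the ties. With $\mathbb P_N$ the sample mean, put
$$\ell_k=\nabla^k\ell(\vartheta^0;Y),\qquad A_k=\mathbb E\ell_k,\qquad B_k=\mathbb P_N\ell_k-A_k,\qquad I=-A_2.$$
Square brackets denote evaluation of a multilinear form.

The score $\ell_1[w]$ is a conditional mean of the complete-data score, so its sub-Gaussian norm is $O(\|w\|)$. It is also the score of $(\Gamma,\mathbf R)$, which carries at least as much information as $\mathbf R$. Hence the eigenvalues of $I$ lie in $[c,C]$. Let $K$ be the inverse of the restriction of $I$ to $V$, extended by zero on $V^\perp$.

*Step 1: uniform bounds.* Let $x_m=\nabla\log\{\pi_mf_m(\mathbf R_D)\}$ at $\vartheta^0$, and define
$$|w|_Y=\|w\|+\max_{m\in\Gamma}|x_m^\top w|,\qquad |w|_*=\max_i|w|_{Y_i}.$$
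Then $|w|_Y\le C\sqrt n\|w\|$. Distances within a group are $O(\sqrt{\log N})$, so the sub-Gaussian norm of $|w|_Y$ is at most $C\sqrt{\log N}\|w\|$. The higher derivatives of $\log(\pi_mf_m)$ are diagonal with bounded entries, and the log-sum-exp function has bounded derivatives. Thus, for $\|\vartheta-\vartheta^0\|\le\delta$ and $k\le5$,
$$|\nabla^k\ell(\vartheta;Y)[w_1,\dots,w_k]|\le C\prod_t|w_t|_Y.\tag{9}$$
In particular $A_k$ has operator norm $\prec1$.

Consider a family of functions of $Y$ indexed by a bounded set of dimension $O(n)$. Suppose it is $N^C$-Lipschitz in the index and has polylogarithmic sub-exponential norms. Bernstein's inequality on a net of log-cardinality $O(n\log N)$ shows that $\mathbb P_N-\mathbb E$ is $\prec r$ uniformly over the family. This gives $\sup_{\|w\|=1}\mathbb P_N|w|_Y^2\prec1$ and $\|B_1\|\prec r$. It also gives, simultaneously for all vectors,
$$B_k[w_1,\dots,w_k]\prec r\|w_1\|\|w_2\|\prod_{t\ge3}|w_t|_*,\qquad k=2,3,4.\tag{10}$$
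For (10), normalize the norms on the right to one. For each $t\ge3$, multiply $\ell_k$ by a Lipschitz cutoff equal to one for $|w_t|_Y\le\log^2N$ and zero beyond $2\log^2N$. The cutoffs are inactive on the sample and change the mean by a superpolynomially small amount.

By (9), moving from $\vartheta^0$ to $\vartheta$ changes $\nabla^2\ell[w,w]$ by at most $C|w|_Y^2\min(1,|\vartheta-\vartheta^0|_Y)$. The same net bound gives, uniformly,
$$\|\mathbb P_N\nabla^2\ell(\vartheta)+I\|\prec r+\|\vartheta-\vartheta^0\|.$$
So $\mathbb P_N\ell$ is strongly concave on any ball of radius $N^{-c}$ about $\vartheta^0$. The oracle $\tilde\vartheta$ is an interior stationary point on $\vartheta^0+V$, and $u=\tilde\vartheta-\vartheta^0$ has $\|u\|\prec r$.

The oracle $\vartheta^{(i)}$ computed without subject $i$ has the same properties, and strong concavity gives $\|\tilde\vartheta-\vartheta^{(i)}\|\le C\sqrt n/N$. Since $\vartheta^{(i)}$ is independent of $Y_i$, we get $|u|_*\prec r$. Removing one summand likewise shows that $u_1=KB_1$ has $|u_1|_*\prec r$.

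*Step 2: expansion.* Define $\Psi$ by $\mathbb P_N\nabla\ell(\tilde\vartheta)=B_1-Iu+\Psi$. Stationarity gives
$$u=K(B_1+\Psi),\qquad \mathbb P_N\nabla\ell(\tilde\vartheta)[v]=(B_1+\Psi)[v-KIv].\tag{11}$$
By Taylor's formula, (9) and (10), uniformly over unit $v$,
$$\Psi[v]=B_2[v,u]+\tfrac12(A_3+B_3)[v,u,u]+\tfrac16A_4[v,u,u,u]+O_\prec(r^4).$$
Hence $\|u-u_1\|\prec r^2$. Put $\Psi_2[v]=B_2[v,u_1]+\frac12A_3[v,u_1,u_1]$ and $u_2=K\Psi_2$. Then $\|u-u_1-u_2\|\prec r^3$. Substituting once more gives $\Psi=\Psi_2+\Psi_3+O_\prec(r^4)$, where
$$\Psi_3[v]=B_2[v,u_2]+A_3[v,u_1,u_2]+\tfrac12B_3[v,u_1,u_1]+\tfrac16A_4[v,u_1,u_1,u_1].$$

*Step 3: cancellation.* We prove that for each deterministic unit vector $v$,
$$\Psi[v]\prec r/\sqrt N+r^4.\tag{12}$$
Call a centered vector $\xi(Y)$ or matrix $Z(Y)$ *regular* if $w^\top\xi\prec1$, or $w^\top Zw'\prec1$, for all deterministic unit vectors $w,w'$. Summing over coordinates gives $\|\xi\|\prec\sqrt n$, $\|Zw\|+\|Z^\top w\|\prec\sqrt n$ and $\|Z\|\prec n$. Bars denote sample means.

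For regular $\xi$ and $\xi'$, we have $\xi_i^\top\xi_k'\prec\sqrt n$ when $i\ne k$, and $\xi_i^\top\xi_i'\prec n$. By (8),
$$\bar\xi^\top\bar\xi'=N^{-1}\mathbb E(\xi^\top\xi')+O_\prec(\sqrt n/N).\tag{13}$$
The quantity $\Psi_2[v]$ has this form, with $\xi'=K\ell_1$. To find its mean, write $K=\sum_tw_tw_t^\top$. The third Bartlett identity gives
$$N\,\mathbb E\Psi_2[v]=\sum_t\Big\{\mathbb E\big(\ell_2[v,w_t]\ell_1[w_t]\big)+\tfrac12A_3[v,w_t,w_t]\Big\}=-\tfrac12\operatorname{tr}(K\Omega),\qquad \Omega=\mathbb E\Big(\ell_1[v]\frac{\nabla^2p}{p}\Big).$$

Because $p$ is affine in each item's parameters, the only nonzero entries of $\Omega$ have indices $(c_{j,m},c_{k,m})$ with $j\ne k$, or $(\pi_m,c_{j,m})$ and their transposes. Up to bounded factors, these entries are
$$\mathbb E\big(\ell_1[v]\,e_{jm}e_{km}\mid z=m\big)\quad\text{and}\quad\mathbb E\big(\ell_1[v]\,e_{jm}\mid z=m\big),$$
where $e_{jm}$ is $R^j$ standardized in class $m$. Given $z=m$, the variables $e_{jm}$ and $e_{jm}e_{km}$, $j<k$, are orthonormal. Bessel's inequality yields $\|\Omega\|_F\le C$. Thus $|\operatorname{tr}(K\Omega)|\le\|K\|_F\|\Omega\|_F\le C\sqrt n$, and $\Psi_2[v]\prec\sqrt n/N=r/\sqrt N$.

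Next,
$$\Psi_3[v]=(B_2[v]+A_3[v,u_1])^\top K\big(B_2+\tfrac12A_3[u_1]\big)u_1+u_1^\top\big(\tfrac12B_3[v]+\tfrac16A_4[v,u_1]\big)u_1.$$
Each term has the form $N^{-3}\sum_{i,k,l}\xi_i^\top Z_k\xi_l'$ with regular factors. We split this sum by coincidences of indices.

- With distinct indices the kernel is $\prec n$. By (8), the contribution is $\prec nN^{-3/2}$.
- With three equal indices the kernel is $\prec n^2$, and the contribution is $\prec r^4$.
- With exactly two equal indices, subtract the mean over the repeated observation. The difference is centered in both arguments and is $\prec n^2$, so it contributes $\prec r^4$ by (8). The subtracted mean is centered in the other observation and is $\prec n$, as shown next. It contributes $\prec nN^{-3/2}$.

For the last bound, $|w^\top Z\xi'|\le\|Z^\top w\|\|\xi'\|\prec n$ gives $\|\mathbb EZ\xi'\|\prec n$, and similarly $\|\mathbb EZ^\top\xi\|\prec n$. The product of either vector with a regular vector is $\prec n$. In the remaining case, $\mathbb E\xi'\xi^\top$ has operator norm $\prec1$, and its singular value decomposition gives $\operatorname{tr}(Z\,\mathbb E\xi'\xi^\top)\prec n$. This proves (12).

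*Step 4: conclusions.* The identities at the start of the lemma are the stationarity equations.

For the coordinates in $\vartheta$, part (a) follows from (11), (12) and a maximum of $O(n)$ sub-Gaussian means. This determines $C_0$. Given $Y_1,\dots,Y_N$, the responses outside $D$ are independent and the weights $\tilde q_{im}$ are fixed. Hoeffding's inequality proves (a) for those items.

For (b), use $\|u\|\prec r$ on $D$, the variances of the pooled means on $S\setminus D$, and Hoeffding's inequality outside $S$.

The first assertion of (c) follows from $|u|_*\prec r$. For the second, let $z_i=m$ and $l\notin\Gamma_i$. At most $\Delta_{ml}^2/g^2$ items enter $o_{il}$. Removing subject $i$ from the oracle therefore changes $o_{il}$ by $O\{(n+\Delta_{ml}^2/g^2)/N\}=o(\Delta_{ml}^2)$. With probability tending to one, all these leave-one-out oracles have entrywise error $o(g)$. Given one with such error, Pinsker's inequality bounds the mean of $o_{il}$ by $-\{2-o(1)\}\Delta_{ml}^2$. The squared coefficients of the responses in $o_{il}$ sum to at most $5\Delta_{ml}^2/\delta^2$. An upward deviation of $\Delta_{ml}^2/2$ thus has probability at most $\exp(-\delta^2\Delta_{ml}^2/10)\le N^{-10}$. A union bound proves (c).

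For (d), let $I^\circ$ be the information in $(\Gamma,\mathbf R)$. On $\mathcal V$ it is block diagonal between $\vartheta$ and the other rows. By (11), (12) and the formula for the pooled means, $\sqrt Nw_N^\top(\tilde\theta-\theta^0)$ is, up to $o_P(1)$, the normalized sum of the scores of $(\Gamma_i,\mathbf R_i)$ in direction $(I^\circ_{\mathcal V})^{-1}w_N$. Here we use that the pooled means involve at most $2^M$ different denominators. These scores are uniformly sub-Gaussian, so Lyapunov's theorem applies.

It remains to replace $I^\circ$ by the information in $\mathbf R$. Draw $\Gamma'$ independently from the law of $\Gamma$ given $\mathbf R$. Then $P(\Gamma'\ne\Gamma)$ is at most the sum of the Hellinger affinities between classes in different groups, which tends to zero. The information lost in a unit direction is half the mean squared difference between the scores at $(\Gamma,\mathbf R)$ and $(\Gamma',\mathbf R)$. By the Cauchy–Schwarz inequality it is at most $CP(\Gamma'\ne\Gamma)^{1/2}$. □

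### Proof of Lemma 2

The first two statements follow from monotonicity and subadditivity of $\phi_\lambda$. If $\|x'-x\|_\infty\le g'/4$, the sets on which $x$ is constant remain at least $a\lambda$ apart under $x'$. The spacings between them keep their cost, and the spacings inside them cost at least $\lambda\min(w',\lambda)$. Otherwise $(\lambda/g')^2\|x'-x\|^2\ge\lambda^2/16$, and the claim follows from $0\le p_\lambda\le C\lambda^2$. □

### Proof of Lemma 3

A constant row factors out of the likelihood, which proves the first claim. Let $\hat q_{im}$ be the posterior probabilities under $\hat\theta$. For a row $j$ of range $w>0$, put
$$\hat n_m=\sum_i\hat q_{im},\qquad G_m=\sum_i\hat q_{im}(R_i^j-\bar R^j),\qquad b_m=\hat\beta_{j,m}-\operatorname{logit}\bar R^j.$$
Replacing the row by the constant $\bar R^j$ cannot increase the objective. Jensen's inequality with weights $\hat q_{im}$ therefore gives
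$$N\lambda\min(w,\lambda)\le\sum_m(b_mG_m-c\,\hat n_mb_m^2).\tag{14}$$
The right side is at most $C\sum_mG_m^2/\hat n_m$. Since $\sum_mG_m=0$, it is also at most $Cw\max_m|G_m|$. Use the first bound if $w\ge\lambda$ and the second if $w<\lambda$. In both cases $\sum_mG_m^2/\hat n_m\ge cN\lambda^2$. Now sum over $j\in T$ and use $\sum_i\hat q_{im}^2\le\hat n_m$. □

### Proof of Lemma 4

Given the classes, $\mathbf E$ has independent, bounded, centered entries. For fixed sets, $\|\mathbf E_{\mathcal I,T}\|^2\le C(|\mathcal I|+|T|+x)$ with probability at least $1-2e^{-x}$. It suffices to consider $T\cap S=\emptyset$ and $T\supseteq S$. A union bound with $x=3|\mathcal I|\log(eN/|\mathcal I|)+3|T\setminus S|L$ proves (4).

For (5) we use the standard likelihood ratio argument (cf. Wong and Shen, 1995). Markov's inequality for the square root of the likelihood ratio gives
$$P\{l_T(\theta)-l_T(\theta^0)\ge-NH_T^2(\theta)+2x\}\le e^{-x}.$$
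Take a union bound over $T$ and a grid of mesh $N^{-3}$. The logarithm of the number of points is at most $C\{(s+k)\log N+kL\}$. Rounding to the grid changes $l_T$ and $NH_T^2$ by $O(1)$. □

### Proof of Lemma 5

We may assume $\rho>0$. Put $b_l=\beta_{\cdot l}-\tilde\beta_{\cdot l}$ and $b_{0l}=\log(\pi_l/\tilde\pi_l)$. Let $\mathrm{KL}_l$ be the divergence $\mathrm{KL}(\tilde{\mathbf c}_{\cdot l}\,\|\,\mathbf c_{\cdot l})$ between the product laws. The change in $\log\{\pi_lf_l(\mathbf R_i)\}$ from $\tilde\theta$ to $\theta$ is
$$x_{il}=b_{0l}+b_l^\top(\mathbf R_i-\tilde{\mathbf c}_{\cdot l})-\mathrm{KL}_l.$$
Define $\rho'=\rho+\|\tilde{\mathbf c}_T-\mathbf c^0_T\|$, which is $o_P(\Delta)$, and
$$F_i=1+\max_l\frac{|b_l^\top\mathbf e_i|}{\rho}+\max_{l\ne m}\frac{|(\beta^0_{\cdot l}-\beta^0_{\cdot m})^\top\mathbf e_i|}{\Delta_{ml}}.$$
Then, using (4) for the second bound,
$$|x_{il}|\le C\rho(F_i+\Delta_{z_il}+\rho'),\qquad \mathbb P_NF^2=O_P(1+s/N).\tag{15}$$

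*Classes in other groups.* Let $z_i=m$ and $l\notin\Gamma_i$. Lemma 1(c) and (15) give $o_{il}(\theta)\le-\frac34\Delta_{ml}^2+C\rho F_i$. Considering whether the last term exceeds $\Delta_{ml}^2/4$, we get
$$\log\{1+e^{o_{il}(\theta)}\}\le e^{-\Delta_{ml}^2/2}+C\rho^2F_i^2/\Delta_{ml}^2.$$
Here $1+s/N=o(\Delta_{ml}^2)$. Hence $l(\theta)-l^\circ(\theta)\le N^{-40}+o_P(N)\rho^2$.

*Classes in the same group.* By stationarity in $\boldsymbol\pi$,
$$N^{-1}\{l^\circ(\theta)-l^\circ(\tilde\theta)\}=\langle\beta-\tilde\beta,U\rangle-\mathcal K+\mathbb P_N\mathcal R.$$
Here $\mathcal K=\sum_l\tilde\pi_l(\mathrm{KL}_l-b_{0l})\ge c\rho^2$ is the complete-data divergence, and
$$\mathcal R_i=\log\sum_l\tilde q_{il}e^{x_{il}}-\sum_l\tilde q_{il}x_{il}=\int_0^1(1-t)\operatorname{Var}_{q_i(t)}(x_{i\cdot})\,dt,\qquad q_{il}(t)\propto\tilde q_{il}e^{tx_{il}}.$$
Since $l(\tilde\theta)\ge l^\circ(\tilde\theta)$, it suffices to prove $\mathbb P_N\mathcal R\le\mathcal K-c\rho^2$.

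If all groups are singletons, then $\mathcal R_i=0$. Otherwise $\Delta^2=O(\log N)$, so A3 gives $s=o(N)$, and $\rho'=O_P(1)$. At most $CN/t^2$ subjects have $F_i>t$. Applying (4) to this set shows that, for fixed $t\geq 2$,
$$\mathbb P_NF^21\{F>t\}\le Ct^{-2}\log t+o_P(1).\tag{16}$$
For $m=z_i$ and $l\in\Gamma_i$, Lemma 1(c), Pinsker's inequality and (15) give
$$q_{il}(t)\le\exp\{-2\Delta_{ml}^2+O_P(1)(1+\Delta_{ml})F_i\}.\tag{17}$$
The same bound holds for the true posterior $q^0_{il}$ given $(\Gamma_i,\mathbf R_i)$. It implies $q_{il}(t)(1+\Delta_{ml})^2=O_P(1)F_i^2$, and so $\mathcal R_i=O_P(1)\rho^2F_i^2$, uniformly in $i$. By (16), we may restrict attention to subjects with bounded $F_i$. For them, (17) shows that classes with $\Delta_{ml}\to\infty$ contribute $o_P(\rho^2)$ to the variance. If $\Delta\to\infty$, this gives $\mathbb P_N\mathcal R=o_P(\rho^2)$, as required.

If $\Delta$ is bounded, then $\rho'=o_P(1)$. Put $\xi_l(\mathbf R)=\{b_{0l}+b_l^\top(\mathbf R-\mathbf c^0_{\cdot l})\}/\rho$. On subjects with bounded $F_i$, both $x_{il}/\rho-\xi_l(\mathbf R_i)$ and $q_{il}(t)-q^0_{il}$ tend uniformly to zero. The same truncation argument gives
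$$\mathbb P_N\mathcal R=\tfrac12\rho^2\{\mathbb P_N\operatorname{Var}_{q^0}(\xi)+o_P(1)\}.$$
For fixed bounded coefficients $(b_{0l},b_l)/\rho$, the variance is a quadratic form in these coefficients. It is at most $\mathbb E(\xi_z^2\mid\Gamma,\mathbf R)$ and so has bounded sub-exponential norm. Apply Bernstein's inequality on a $1/4$-net, with a union bound over $T$. Since $s+|T\setminus S|L=o_P(N)$, we may replace $\mathbb P_N$ by $\mathbb E$, the coefficients being held fixed.

Taylor's formula gives $\mathcal K=\frac12\rho^2\{\operatorname{Var}(\xi_z)+o_P(1)\}$. By the missing information identity (Louis, 1982),
$$\operatorname{Var}(\xi_z)-\mathbb E\operatorname{Var}_{q^0}(\xi)=\operatorname{Var}\{\mathbb E(\xi_z\mid\Gamma,\mathbf R)\}\ge\operatorname{Var}\{\mathbb E(\xi_z\mid\mathbf R)\}.$$
The centered variable $\xi_z$ is a complete-data score. Its direction has components $c^0_{j,l}(1-c^0_{j,l})(b_l)_j/\rho$ and $\pi^0_l(b_{0l}-\sum_m\pi^0_mb_{0m})/\rho$. This direction has norm at least $c$, because the logistic and softmax maps are Lipschitz. By A2 the last variance is at least a positive constant. □

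### Proof of Lemma 6

We keep the notation of the proof of Lemma 1. Here $r^4\asymp(d_0/N)^2$. By (7), (11) and (12),
$$w^\top u\prec r^4\|w\|\quad\text{for deterministic }w.\tag{18}$$
This proves the last assertion of the lemma. Call a term *negligible* if it is $\prec r^4N^{-c}$ for some $c>0$.

For a unit vector $\mathbf v\in\mathbb R^3$, let $v$ be the direction that changes $\omega$ by $\mathbf v$ in group 1 and by $-\mathbf v$ in group 2. We study $\Sigma=\mathbb P_N\nabla\ell(\tilde\vartheta)[v]$.

*Step 1: the influence of one subject.* Primes denote quantities evaluated at $\vartheta'=\vartheta^{(1)}$. Let $I'=-N^{-1}\sum_{i>1}\nabla^2\ell(\vartheta';Y_i)$, and let $K'$ be its inverse on $V$. Then $\|K'-K\|\prec r$.

Put $\nu=\tilde\vartheta-\vartheta'$ and $\nu_*=\max_{i>1}|\nu|_{Y_i}$. Recall that $\|\nu\|\le C\sqrt n/N$. Expanding the stationarity equation and using (9) gives
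$$\nu=N^{-1}\sum_{m\in\Gamma_1}\tilde q_{1m}K'x_m'(Y_1)+O_\prec(\nu_*\sqrt n/N+n/N^2).\tag{19}$$
If $w$ depends only on the other subjects, then $w^\top x_m'(Y_1)\prec\|w\|$ for $m\in\Gamma_1$. Thus (19) implies $\nu_*\prec\sqrt n/N+r^2\nu_*$, and so $\nu_*\prec\sqrt n/N$. The remainder in (19) is therefore $O_\prec(n/N^2)$, and $w^\top\nu\prec\|w\|/N$ for every such $w$.

Taking $w=I'v$, we see that $\Sigma$ is within $O_\prec(1/N)$ of $N^{-1}\sum_{i>1}\nabla\ell(\vartheta';Y_i)[v]$, which does not involve $Y_1$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\prec1/N$. It therefore suffices to bound $\mathbb E\Sigma=\mathbb E\nabla\ell(\tilde\vartheta;Y_1)[v]$ away from zero on the scale $r^4$.

*Step 2: reduction to a scalar.* Let $h$ be half the log posterior odds of $\chi=1$ for subject 1 under $\tilde\vartheta$, computed without $X=(X_1,X_2,X_3)$. Then $h\prec\sqrt\tau+r$. The score $\nabla\ell(\tilde\vartheta;Y_1)[v]$ is a function of $X$, $h$ and the fitted parameters of $X$, with bounded derivatives. It is the same function in both groups, except for its sign.

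The fitted parameters of $X$ are within $O_\prec(1/N)$ of their leave-one-out values, whose errors are $O_\prec(r^4)$. At $h=0$, the mean linear effect of these errors cancels between the two groups. We may thus use the true parameters of $X$, at negligible cost in expectation. The score becomes
$$\pm\Big\{(\mathbf v^\top X)\,t(h)-\sum_j\mathrm v_j\tanh\omega_j\Big\},\qquad t(h)=\tanh(\omega^\top X+h).\tag{20}$$
Write $\dot t=1-t^2$ for the derivative in $h$.

In group 2, $h=h'+O_\prec(1/N)$, where $h'\prec r^4$ is independent of $X$. At $h=0$, both (20) and its derivative have mean zero, the latter by symmetry. The contribution of group 2 is negligible. From now on subject 1 is in group 1.

*Step 3: the law of $h$.* Parametrize the weak items in group 1 by their mean vectors $\pm\mu\mathbf 1+u_\pm$. At $\mu=0$, the scores of different weak items are orthogonal to each other and to all other scores. The information block for the two means of one item is
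$$\frac18\left\{\begin{pmatrix}1&1\\1&1\end{pmatrix}+\mathbb Et(0)^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\right\}.\tag{21}$$
Passing to the actual $\mu$ moves the parameter, and the law in Hellinger distance, by $O(\sqrt\tau)$. By (9), it changes $I$ and $K$ by $O_\prec(\sqrt\tau)$ in operator norm.

The gradient of $h$ at $\vartheta'$ is $(x'_+-x'_-)/2$ with the coordinates of $X$ omitted. Multiply (19) by this gradient, and use $\tilde q_{1\pm}=\{1\pm t(h)\}/2+O_\prec(r^4)$. Condition on the other subjects and on $\chi$. By the Hanson–Wright inequality, the resulting quadratic forms in $K'$ are within $O_\prec(\sqrt n)$ of their conditional means. These means depend on $\chi$ only through $O(1)$ terms, and their leading terms are traces, which we evaluate from (21). We obtain
$$h=h'+\psi_0+\psi\,t(h)+\text{a negligible term},\tag{22}$$
where $\psi_0$ and $\psi$ depend only on the other subjects, and
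$$|\psi_0|+|\psi-\psi_*|\prec r^2N^{-c},\qquad \psi_*=\frac{2d_0}{N\,\mathbb Et(0)^2}\asymp r^2.$$

Write $\mu'_{\pm,j}=\pm\mu+u'_{\pm,j}$. Then $h'=\iota+\sum_ja_jy_j$, where
$$a_j=\tfrac12(\operatorname{artanh}\mu'_{+,j}-\operatorname{artanh}\mu'_{-,j}),\qquad \iota=\tfrac12\log\frac{\pi'_+}{\pi'_-}+\tfrac14\sum_j\log\frac{1-\mu'^2_{+,j}}{1-\mu'^2_{-,j}}.$$
By (18), $|\mu'_{\pm,j}|\le2\mu$ and $\mu\mathbf 1^\top u'_\pm\prec\sqrt\tau r^4$. Put $\sigma^2=\|u'_+-u'_-\|^2/4$. By $\|u-u_1\|\prec r^2$ and (13), the quantities $\|u'_\pm\|^2$ and $\sigma^2$ are within $O_\prec(r^3)$ of the corresponding traces of $K/N$. Using (21) again gives
$$|\iota|+|\sigma^2-\psi_*|\prec r^2N^{-c}.$$

Given $\chi$ and the other subjects, $h'$ is independent of $X$. Its mean is $\iota+\chi\tau$ and its variance is $\tau+\sigma^2$, up to negligible terms. For functions with three bounded derivatives, Lindeberg's replacement by a normal variable costs $O(\sum_j|a_j|^3)=O(d_0\mu^3)$, which is negligible by (7). In such expectations we may therefore replace $h'$ by $h_0+\iota+\sigma Z$. Here $h_0\mid\chi\sim N(\chi\tau,\tau)$, and $Z$ is an independent standard normal variable.

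*Step 4: the bias.* Iterating (22) gives, up to a negligible term,
$$t(h)=\big[\,t+(\psi_0+\psi t)\dot t+\psi^2(t\dot t^2-t^3\dot t)\,\big](h').$$
Substitute $h_0+\iota+\sigma Z$ and average over $Z$. The second derivatives of $t$ and $t\dot t$ are $-2t\dot t$ and $-8t\dot t^2+4t^3\dot t$. The terms of order $r^4$ are therefore
$$\Big(\frac{\psi\sigma^2}2-\frac{\sigma^4}4\Big)(-8t\dot t^2+4t^3\dot t)+\psi^2(t\dot t^2-t^3\dot t)=-\psi_*^2\,t\dot t^2+\text{a negligible term}.$$
With all functions now evaluated at $h_0$, the average is, up to a negligible term,
$$t+(\psi_0+\iota)\dot t+(\psi-\sigma^2)\,t\dot t-\psi_*^2\,t\dot t^2.$$

Insert this in (20). The first term cancels the constant in expectation, because $t(h_0)=\mathbb E(\chi\mid X,h_0)$. The second contributes zero, by the symmetry $(X,h_0)\mapsto(-X,-h_0)$. If $\mathbf v$ is orthogonal to $\mathbb E(Xt\dot t)$, the third also contributes zero, and
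$$\mathbb E\Sigma=-\tfrac12\psi_*^2\,\mathbf v^\top\mathbb E(Xt\dot t^2)+o(r^4).$$

It remains to choose $\omega$ so that $\mathbb E(Xt\dot t)$ and $\mathbb E(Xt\dot t^2)$ are linearly independent at $\tau=0$. Take $\omega_1>\omega_2>0$ and, for the moment, $\omega_3=0$. The inner products of both vectors with $(1,\pm1,0)$ are nonzero. The ratios of the second vector's products to the first's are $1-\tanh^2(\omega_1\pm\omega_2)$, and these differ. So the vectors are independent. They remain so for a small fixed $\omega_3>0$, uniformly for small $\tau$. We can thus choose a unit vector $\mathbf v$ orthogonal to the first with $|\mathbf v^\top\mathbb E(Xt\dot t^2)|\ge c$. Then $|\mathbb E\Sigma|\ge cr^4$. □
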